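# Inference for Spectral Differential Networks When Only the Difference Is Smooth and Sparse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral differential network is the difference between the inverse spectral densities of two multivariate time series. Hellstern, Kim and Shojaie (2026) proved a Berry–Esseen bound for one of its edges, assuming geometrically decaying dependence and a sparse de-biasing direction. For series of length $T$, their bound is at best of order $T^{-1/4}$ and their intervals are longer than $T^{-1/3}$. We form the D-trace equation before smoothing across frequencies, which makes the truncation bias second order. Under their assumptions, both rates improve to $T^{-1/2}$ up to logarithms. The method also allows much weaker conditions on the individual series. If dependence decays polynomially with exponent $\gamma$ and the difference has smoothness $\beta$ in frequency, the minimax rate is $T^{-\beta/(2\beta+1)}+T^{-2\gamma}$. For linear processes with a sufficiently sparse difference, this rate is attained even when both networks are dense. Normal inference at essentially the optimal rate is possible for every $\beta$ once $\gamma\ge1/4$.

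## 1 Introduction

Many experiments record the same multivariate signal under two conditions, such as brain activity at rest and under stimulation. At each frequency, the inverse spectral density describes the links that remain between two channels after adjusting for all others (Dahlhaus, 2000). The difference of the two inverses is therefore a natural summary of the change in connectivity.

This difference can be estimated directly, through a linear equation used for independent data by Zhao, Cai and Li (2014) and for time series by Tugnait (2023) and Hellstern et al. (2025). Hellstern, Kim and Shojaie (2026), henceforth HKS, added inference. They insert Welch's estimators with window size $B$ into the equation and de-bias its solution. For $p$ channels and tail index $\alpha$, their main result (Theorem 4) bounds the Normal approximation error by a multiple of

$$
p^{-2}+s_{\rm tot}(\log p)^{2+4\alpha}\sqrt{B/T}+(\log p)^{1+2\alpha}\sqrt{\log B/B}+\sqrt{T/B^3}.\tag{1}
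$$

Here $s_{\rm tot}$ includes the sparsity of both the difference and the de-biasing direction, and dependence must decay geometrically. The bound is never below order $T^{-1/4}$. It vanishes only if the standard error $\sqrt{B/T}$ is much larger than $T^{-1/3}$.

For a single sparse network, Krampe and Paparoditis (2022) and Deb, Kim and Basu (2026) developed de-biased inference. Wang, Shen and Zhou (2026) obtained estimation rates under polynomially decaying dependence. These guarantees depend on the smoothness and sparsity of each network, so applying them twice does not exploit a difference that is simpler than either.

We reverse the order of two operations. We multiply essentially unsmoothed spectral estimates from the two series, and only then average across frequencies. This separates the number of lags used from the window size that determines the variance. Theorems 1 and 2 give three improvements.

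1. Under the assumptions of HKS, (1) becomes $s\log(pT)\sqrt{\log T/T}$, where $s$ is the sparsity of the difference alone. The bound holds for the Studentized statistic, and the interval has the optimal length $\sqrt{\log T/T}$.
2. If the difference is smooth in frequency, geometric decay can be replaced by polynomial decay with exponent $1/4$. For linear processes, neither sparsity nor $\ell_1$ bounds are needed on the individual networks. HKS left open whether restrictions on those networks can be avoided.
3. The rate $T^{-\beta/(2\beta+1)}+T^{-2\gamma}$ is minimax. At $\gamma=1/4$, an edge of either network cannot be estimated faster than $T^{-1/6}$, while a very smooth difference can be estimated at nearly $T^{-1/2}$.

Several ingredients are borrowed. Comparisons of raw periodograms appear in Coates and Diggle (1986) and Dette, Kinsvater and Vetter (2011). Flat-top windows are due to Politis and Romano (1995) and were used in high dimensions by Chang et al. (2022). Our de-biasing step follows Javanmard and Montanari (2014) and Neykov et al. (2018), and van de Geer (2019) replaces a dense direction by a penalized approximation. A rate of the same form arises in variance estimation with a rough mean (Wang et al., 2008). Kennedy et al. (2024) study the related problem of a smooth treatment contrast between rough regressions.

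Section 2 states the problem and Section 3 describes the method. Section 4 contains the results and Section 5 discusses their limits. Longer proofs are in the appendix.

**Notation.** For vectors, matrices and tuples of matrices, $\|\cdot\|_0,\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are entrywise. We write $\langle A,D\rangle=\operatorname{Re}\operatorname{tr}(A^{H}D)$, summed over components for tuples. Integrals over frequency cover one period. We put $L=\log(pT)$. Constants $c,C$ and those implied by $\lesssim$ depend only on $\omega$ and the fixed parameters of the assumptions, never on $p,s,T$ or the window sizes. Throughout, $T$ exceeds such a constant.

## 2 Problem

Let $X_{1,\cdot}$ and $X_{2,\cdot}$ be independent, centered, stationary series in $\mathbb R^p$. Each $X_{l,t}$ is a fixed function of i.i.d. innovations $(\epsilon_{l,t},\epsilon_{l,t-1},\ldots)$, and the two innovation sequences are independent. We observe $T$ values of each series, truncating the longer one if necessary. Write

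$$
\Gamma_l(h)=\mathbb E X_{l,t+h}X_{l,t}^\top,\qquad F_l(\xi)=\frac1{2\pi}\sum_h\Gamma_l(h)e^{-\imath h\xi},\qquad \Delta(\xi)=F_1(\xi)^{-1}-F_2(\xi)^{-1}.
$$

Fix $\omega\in[0,\pi]$, assume $F_l(\omega)\succeq\nu I$ with $\nu>0$, and put $\Delta^*=\Delta(\omega)$. The target is the real or imaginary part of one entry:

$$
\Delta_0^*=\langle\mathbf E,\Delta^*\rangle,\qquad \mathbf E=\zeta e_{i_0}e_{j_0}^\top,\quad\zeta\in\{1,\imath\}.
$$

If $i_0=j_0$ or $\omega\in\{0,\pi\}$, the entry is real and we take $\zeta=1$. We write $x=\xi-\omega\in[-\pi,\pi]$.

The decay profile is either $\tau(u)=\rho^u$ or $\tau(u)=(1+u)^{-\gamma}$, with $\rho,\gamma\in(0,1)$. Let $\vartheta_{q,i}(h)$ be the $L_q$ norm of the change in coordinate $i$ of $X_{l,h}$ when $\epsilon_{l,0}$ is replaced by an independent copy (Wu, 2005). We use one of two dependence assumptions.

**Assumption 1 (coordinatewise dependence).** For both series and all $i$, $q\ge2$ and $u\ge0$, we have $\sum_{h\ge u}\vartheta_{q,i}(h)\le Mq^\alpha\tau(u)$, where $\alpha\ge0$. Also $\|F_1(\omega)^{-1}e_{i_0}\|_1\le M$ and $\|F_2(\omega)^{-1}e_{j_0}\|_1\le M$.

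**Assumption 2 (linear processes).** We have $X_{l,t}=\sum_{h\ge0}A_{l,h}\epsilon_{l,t-h}$ with $\sum_{h\ge u}\|A_{l,h}\|_{\rm op}\le M\tau(u)$ for all $u\ge0$. The coordinates of $\epsilon_{l,t}$ are independent and centered, with variance one and sub-Gaussian norm at most $M$. In this case we set $\alpha=0$ in all formulas.

Let $(\|\cdot\|,\|\cdot\|_\star)$ denote $(\|\cdot\|_1,\|\cdot\|_\infty)$ under Assumption 1 and $(\|\cdot\|_2,\|\cdot\|_{\rm op})$ under Assumption 2. In both cases $\|A\|\le\|A\|_1$, and

$$
\|AGD\|\le\|A\|\|G\|_\star\|D\|,\qquad|\operatorname{tr}(AGDG')|\le\|A\|\|D\|\|G\|_\star\|G'\|_\star.\tag{2}
$$

When the decay is polynomial, we ask that the difference be smooth.

**Assumption 3 (smooth, sparse difference).** The matrices $F_l(\xi)$ are invertible. For some $\beta>0$ and $r=\lceil\beta\rceil-1$, there are matrices $D_0,\ldots,D_r$, supported on a common set of $s\ge1$ entries, such that $\|D_a\|\le M$ and

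$$
\Big\|\Delta(\omega+x)-\sum_{a=0}^rD_ax^a\Big\|\le M|x|^\beta\qquad(|x|\le\pi).
$$

For Gaussian series, the Fourier coefficients of $F_l^{-1}$ describe conditional interactions between time points. An intervention that alters finitely many of these interactions satisfies Assumption 3 for every $\beta$, however rough or dense the baseline is.

## 3 Method

### 3.1 Forming the D-trace equation before smoothing

Wherever $\Delta(\xi)$ is defined,

$$
F_1(\xi)\Delta(\xi)F_2(\xi)=F_2(\xi)-F_1(\xi).\tag{3}
$$

Choose an even lag horizon $m\le T/12$ and put $n=\lfloor T/(6m)\rfloor$. Cut the first $6mn$ times into $2n$ blocks of length $3m$, and let $I_k$ be the last $m$ times of block $k$. For $0\le h<m$, define

$$
\hat\Gamma_{l,k}(h)=\frac1m\sum_{t\in I_k}X_{l,t}X_{l,t-h}^\top=\hat\Gamma_{l,k}(-h)^\top,\qquad \hat F_{l,k}(\xi)=\frac1{2\pi}\sum_{|h|<m}\hat\Gamma_{l,k}(h)e^{-\imath h\xi}.
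$$

The mean of $\hat F_{l,k}$ is $F_l^m$, the Fourier series of $F_l$ restricted to $|h|<m$. Like a periodogram, $\hat F_{l,k}$ is inconsistent. Independence of the two series nevertheless gives $\mathbb E\hat F_{1,k}D\hat F_{2,k}=F_1^mDF_2^m$ for fixed $D$.

### 3.2 Local estimating equations

We localize (3) with a kernel $K$ and basis functions $\psi_0=1,\psi_1,\ldots,\psi_r$. The window size $B$ is an integer with $(6r+4)B\le m$, and $N=T/B$ is the effective sample size. We use two choices.

- *Flat-top weights:* $r=0$ and $K=(2\pi)^{-1}\sum_h\min\{1,(2-|h|/B)_+\}e^{\imath hx}$.
- *Polynomial weights:* $\psi_a=(B\sin x)^a$ and $K\propto\{\sin(Bx/2)/\sin(x/2)\}^{2r+4}$, with $\int K=1$.

The first kernel is a linear combination of two Fejér kernels. The second satisfies $K\lesssim B(1+B|x|)^{-2r-4}$, and $K\gtrsim B$ for $|x|\le1/B$. In both cases, $K\psi_a\psi_{a'}$ is a trigonometric polynomial of degree at most $m/2$, and

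$$
|K\psi_a\psi_{a'}|\lesssim\frac{B}{(1+B|x|)^2},\qquad\Psi:=\Big(\int K\psi_a\psi_{a'}\Big)_{a,a'}\succeq cI.\tag{4}
$$

For a tuple $\theta=(\theta_0,\ldots,\theta_r)$ of complex $p\times p$ matrices, put $P_\theta=\sum_a\psi_a\theta_a$ and

$$
(\hat H_k\theta)_a=\int K\psi_a\hat F_{1,k}P_\theta\hat F_{2,k},\qquad(\hat g_k)_a=\int K\psi_a(\hat F_{2,k}-\hat F_{1,k}).
$$

Each $\hat H_k$ is self-adjoint. Let $\mathbf e_0=(\mathbf E,0,\ldots,0)$.

### 3.3 Inference

**Algorithm 1.** The inputs are $m$, $B$, the weights, and tuning parameters $\lambda_1,\lambda_2,M_1$.

1. Let $\hat H,\hat g$ be the averages of $\hat H_k,\hat g_k$ over $k\le n$.
2. Let $\hat\theta$ minimize $\|\theta\|_1$ subject to $\|\hat H\theta-\hat g\|_\infty\le\lambda_1$.
3. Let $\hat v$ minimize $\|v\|_1$ subject to $\|\hat Hv-\mathbf e_0\|_\infty\le\lambda_2$ and $\|v\|\le M_1$.
4. For $n<k\le2n$, compute $Y_k=\langle\mathbf e_0,\hat\theta\rangle-\langle\hat v,\hat H_k\hat\theta-\hat g_k\rangle$. Return

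$$
\tilde\Delta_0=\frac1n\sum_{k>n}Y_k,\qquad\widehat{\rm se}^{\,2}=\frac1{n^2}\sum_{k>n}(Y_k-\tilde\Delta_0)^2.
$$

Both programs are convex, and an infeasible program returns zero. Confidence intervals are $\tilde\Delta_0\pm z\,\widehat{\rm se}$, with $z$ a Normal quantile.

## 4 Theoretical Results

We first bound the bias of the estimating equations and give a general Berry–Esseen inequality. We then derive the main theorem and matching lower bounds. Write $H=\mathbb E\hat H_k$, $g=\mathbb E\hat g_k$ and

$$
d_K=\sup_z\big|\mathbb P\{(\tilde\Delta_0-\Delta_0^*)/\widehat{\rm se}\le z\}-\Phi(z)\big|.
$$

### 4.1 The truncation bias is of second order

Let $H^\infty,g^\infty$ be defined like $\hat H_k,\hat g_k$, with $F_l$ in place of $\hat F_{l,k}$.

**Lemma 1.** Under Assumption 1 or 2, $g=g^\infty$ and $|\langle v,(H-H^\infty)\theta\rangle|\lesssim\tau(m/2)^2\|v\|\|\theta\|$.

*Proof.* Each weight $\phi=K\psi_a\psi_{a'}$ has degree at most $m/2$, whereas $F_l-F_l^m$ contains only lags $|h|\ge m$. Hence $g=g^\infty$. In a product integrated against $\phi$, a lag of size at least $m$ can pair only with one of size at least $m/2$. Thus

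$$
\int\phi\,(F_1DF_2-F_1^mDF_2^m)=\int\phi\,\big\{(F_1-F_1^m)D(F_2-F_2^{m/2})+(F_1^m-F_1^{m/2})D(F_2-F_2^m)\big\}.
$$

By (S1) in Appendix A, each difference on the right has $\star$-norm $O(\tau(m/2))$. Apply (2) and (4). ∎

### 4.2 A general Berry–Esseen inequality

Put $\kappa=3+4\alpha$ and

$$
\delta=N^{-1/2}\big\{L^{1/2}+L^\kappa\big(\sqrt{m/T}+\tau(m)\big)\big\}\lesssim L^\kappa N^{-1/2}.
$$

**Lemma 2.** Let Assumption 1 or 2 hold. Suppose there are deterministic tuples $\theta^*,v^*$, numbers $b,\mu\ge0$ and $s,R\ge1$, and constants $M_1,\nu_1>0$ such that:

1. $\theta_0^*=\Delta^*$, $\|\theta^*\|_0\le(r+1)s$, $\|\theta_a^*\|\le M_1B^{-a}$, and $|\langle v,H\theta^*-g\rangle|\le b\|v\|$ for all $v$;
2. $\|v^*\|\le M_1$, $\|v^*\|_1\le R$ and $\|Hv^*-\mathbf e_0\|_\infty\le\mu$;
3. $\langle v,Hv\rangle\ge\nu_1\|v\|_2^2-\mu\|v\|_1^2$ for all $v$.

Take $\lambda_1=b+C_0\delta$ and $\lambda_2=\mu+C_0\delta$ for a large constant $C_0$, and put $\bar\mu=\mu+R\delta$.

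(a) If $B$ exceeds a constant, then

$$
d_K\lesssim\mathcal R:=\sqrt{m/T}+RL^\kappa\tau(m)+\sqrt N\,(b+s\bar\mu\delta),
$$

and $\widehat{\rm se}\asymp N^{-1/2}$ with probability at least $1-C\mathcal R$.

(b) If $s\bar\mu$ is below a small constant, then for $t\ge1$, with probability at least $1-t^{-2}-C/T$,

$$
|\tilde\Delta_0-\Delta_0^*|\lesssim N^{-1/2}\{t+RL^\kappa\tau(m)\}+b+s\bar\mu\delta.
$$

The proof is in Appendix C. The order of the standard error does not depend on $m$, so the lag horizon can be almost as long as the sample.

### 4.3 Main result

**Theorem 1.** With the tuning parameters specified in Appendix D, Algorithm 1 satisfies the following bounds.

**(a) Geometric decay.** Let Assumption 1 hold with $\tau(u)=\rho^u$. Suppose $\|\Delta^*\|_0\le s$ with $s\ge1$, $\|\Delta^*\|_1\le M$ and $L^{6+8\alpha}\le T$. Use flat-top weights with $B=\lceil2\log T/\log(1/\rho)\rceil$ and $m=4B$. Then

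$$
d_K\lesssim s\log(pT)\sqrt{\frac{\log T}{T}}.
$$

**(b) Polynomial decay.** Let Assumptions 1 and 3 hold with $\tau(u)=(1+u)^{-\gamma}$. With polynomial weights,

$$
d_K\lesssim\sqrt{m/T}+\sqrt N\,(B^{-\beta}+m^{-2\gamma})+sL^{2\kappa}(B^{-\gamma}+N^{-1/2}).
$$

**(c) Polynomial decay and dense networks.** Let Assumptions 2 and 3 hold with $\tau(u)=(1+u)^{-\gamma}$. With polynomial weights,

$$
d_K\lesssim\sqrt{m/T}+\sqrt N\,B^{-\beta}+N^{1/4}m^{-\gamma}+sL^6N^{-1/4}.
$$

In each case $\widehat{\rm se}\asymp\sqrt{B/T}$ outside an event whose probability obeys the same bound.

**Remark 1.** Part (a) covers the setting of HKS when the dependence norms and the quantities absorbed in their constant are bounded. Their dependence assumption is ours with $\tau(u)=\rho^u$. Their proofs absorb $\nu^{-1}$, $\|\Delta^*\|_1$ and the $\ell_1$ norms of their vectors $\mathbf w_l^*$. For every version of their loss, in their notation, $(\Sigma_l^*\otimes\Sigma_l^*)\mathbf w_l^*=\pm\mathbf e_0$. Hence $\|\mathbf w_l^*\|_1$ is the product of the $\ell_1$ norms of the two relevant columns of $\Sigma_l^{*-1}$. Each factor is bounded below, which gives the column bounds in Assumption 1. Finally, (1) can vanish only if $(\log p)^{6+12\alpha}=o(T)$, which implies our growth condition.

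**Corollary 1.** In setting (c), suppose $\gamma>\beta/(4\beta+2)$ and

$$
sL^7\le T^{\beta/(4\beta+2)}.\tag{5}
$$

Let $a_T\to\infty$ with $a_T\le\log T$, and take $B\asymp a_TT^{1/(2\beta+1)}$ and $m\asymp T/a_T$. Then $d_K\to0$ uniformly, and the interval has length of order $\sqrt{a_T}\,T^{-\beta/(2\beta+1)}$ with probability tending to one.

This follows by substitution. Since $\beta/(4\beta+2)<1/4$, the exponent $\gamma=1/4$ suffices for every $\beta$.

### 4.4 Optimality

Call $\mathfrak r$ a *lower rate* for a parameter over a class if both of the following hold:

- Every estimator errs by at least $c\mathfrak r$, with probability at least $1/3$, for some member of the class.
- Every interval with coverage at least $0.9$ over the class has maximal expected length at least $c\mathfrak r$.

**Theorem 2.** Let $i_0\ne j_0$ and $s\ge4$, with $M$ sufficiently large and $\nu$ sufficiently small.

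(a) Over the class of Theorem 1(c), with $\gamma\le\beta$,

$$
\mathfrak r_T=T^{-\beta/(2\beta+1)}+T^{-2\gamma}
$$

is a lower rate for $\Delta_0^*$. Under (5) it is attained: with $B=\lceil T^{1/(2\beta+1)}\rceil$ and $m=2\lfloor T/24\rfloor$,

$$
\mathbb P\{|\tilde\Delta_0-\Delta_0^*|>Ct\,\mathfrak r_T\}\le t^{-2}+C/T\qquad(t\ge1).
$$

(b) Over the same class, $T^{-\gamma/(2\gamma+1)}$ is a lower rate for the single-network edge $\langle\mathbf E,F_1(\omega)^{-1}\rangle$.

(c) Over the class of Theorem 1(a), with $\alpha\ge1/2$, $\sqrt{\log T/T}$ is a lower rate for $\Delta_0^*$.

The proof is in Appendix E. The threshold $\gamma=\beta/(4\beta+2)$ is therefore sharp. Below it, no procedure attains $T^{-\beta/(2\beta+1)}$.

## 5 Discussion

HKS motivated direct inference on a difference mainly by its empirical and computational advantages. Theorem 2 adds a statistical reason: an edge of the difference can be estimated polynomially faster than the same edge in either network.

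Long lags are what make the optimal rate possible. The last construction in Appendix E, with $T$ replaced by $B$, gives two models whose autocovariances agree up to lag $B$ and whose targets differ by $cB^{-2\gamma}$. Welch's estimators with window size $B$ have the same expectations under both.

We do not claim that the sparsity conditions in Theorem 1(b) and (c) are sharp. The result for unrestricted networks is proved only for linear processes and a difference of bounded Frobenius norm. The tuning parameters depend on the model class, and the gaps and sample split cost a constant factor in length. Data-driven tuning and numerical evaluation remain to be done.

# Appendix

## A Facts about the estimating equations

We use three standard inequalities, for $q\ge2$.

- *Burkholder* (Rio, 2009). Martingale differences satisfy $\|\sum Z_k\|_{L_q}^2\lesssim q\sum\|Z_k\|_{L_q}^2$.
- *Rosenthal* (Pinelis, 1994). Independent centered variables satisfy $\|\sum Z_k\|_{L_q}\lesssim(q\sum\mathbb E|Z_k|^2)^{1/2}+q\|\max_k|Z_k|\|_{L_q}$.
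- *Hanson–Wright* (Rudelson and Vershynin, 2013). If $z$ has independent centered coordinates of bounded sub-Gaussian norm, then $\|z^\top Az-\mathbb Ez^\top Az\|_{L_q}\lesssim q\|A\|_2$.

### A.1 Population quantities

Under Assumption 1, expanding in martingale differences gives $|\Gamma_{l,ij}(h)|\le\sum_{u\ge0}\vartheta_{2,i}(u+h)\vartheta_{2,j}(u)$ for $h\ge0$. Under Assumption 2, $\Gamma_l(h)=\sum_uA_{l,u+h}A_{l,u}^\top$. In either case,

$$
\Big\|\sum_{|h|\ge u}c_h\Gamma_l(h)\Big\|_\star\lesssim\tau(u)\sup_h|c_h|.\tag{S1}
$$

Apply this on dyadic ranges of lags, using $|e^{-\imath hx}-1|\le\min(2,|hx|)$. For the polynomial profile we obtain

$$
\|F_l^m(\xi)-F_l(\omega)\|_\star\lesssim|x|^\gamma+m^{-\gamma},\qquad\|F_l(\xi)-F_l(\omega)\|_\star\lesssim|x|^\gamma.\tag{S2}
$$

For the geometric profile, (S2) holds with $\gamma=1/2$.

Define $(H^\dagger\theta)_a=\sum_{a'}\Psi_{aa'}F_1(\omega)\theta_{a'}F_2(\omega)$. By (2), (4) and (S2),

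$$
\langle v,H^\dagger v\rangle\ge c\|v\|_2^2,\qquad|\langle v,(H-H^\dagger)\theta\rangle|\lesssim B^{-\gamma}\|v\|\|\theta\|.\tag{S3}
$$

### A.2 Moment bounds

Let $\eta_k$, $k\in\mathbb Z$, collect the innovations of both series at times in $(3m(k-1),3mk]$. For a function $Z$ of $(\eta_1,\eta_0,\ldots)$, let $Z^{[j]}$ be its value when $\eta_{1-j}$ is replaced by an independent copy. Put

$$
\mathcal N_q(Z)=\|Z-Z^{[0]}\|_{L_q}+\tau(m)^{-1}\sum_{j\ge1}\|Z-Z^{[j]}\|_{L_q}.
$$

Let $Z_k$ be the shift of $Z$ to block $k$, and put $Z_k^\circ=\mathbb E[Z_k\mid\eta_k]$. The variables $Z_k^\circ$ are i.i.d., and

$$
Z_k-Z_k^\circ=\sum_{j\ge1}\big(\mathbb E[Z_k\mid\eta_{k-j},\ldots,\eta_k]-\mathbb E[Z_k\mid\eta_{k-j+1},\ldots,\eta_k]\big).
$$

The $j$th term has norm at most $\|Z-Z^{[j]}\|_{L_q}$. For fixed $j$, these terms are martingale differences as $k$ decreases. Thus $\|Z-\mathbb EZ\|_{L_q}\le\mathcal N_q(Z)$, and for any $n'$ consecutive blocks,

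$$
\Big\|\sum_k(Z_k-Z_k^\circ)\Big\|_{L_q}\lesssim\sqrt{qn'}\,\tau(m)\,\mathcal N_q(Z).\tag{S4}
$$

Fix one series $X$ and write $\hat F$ for its estimate from block 1. For a matrix function $W=\sum_hW_he^{\imath h\xi}$, put

$$
Q(W)=\int\operatorname{tr}(W\hat F)=\frac1m\sum_{|t-t'|<m,\ \max(t,t')\in I_1}X_{t'}^\top W_{t-t'}X_t.
$$

Let $[W]_q$ be the norm $\|\cdot\|$ of the matrix with entries $(\int\|W_{ii'}(\xi)\|_{L_q}^2d\xi)^{1/2}$. The next lemma uses the martingale method of Liu and Wu (2010).

**Lemma S1.** (a) If $W$ is independent of the innovations of $X$ and is held fixed in all replacements, then

$$
\mathcal N_q(Q(W))\lesssim q^{1+2\alpha}m^{-1/2}[W]_q.
$$

(b) Let $\check X_t=\mathbb E[X_t\mid\epsilon_{t-u+1},\ldots,\epsilon_t]$, with quadratic form $\check Q$ and spectral density $\check F$. For deterministic $W$,

$$
\operatorname{sd}\{Q(W)-\check Q(W)\}\le\varepsilon_um^{-1/2}[W]_2,\qquad\sup_\xi\|F-\check F\|_\star\le\varepsilon_u,
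$$

where $\varepsilon_u\to0$ as $u\to\infty$, uniformly over the class.

*Proof.* (a) Condition on $W$. Only times in $(m,3m]$ enter $Q$, so block $1-j$ acts through lags in $\Lambda_j=(3mj-2m,3mj+3m)$. For $j\ge1$ these lags exceed $m$, and each lag belongs to at most two of the sets $\Lambda_j$.

Suppose Assumption 1 holds. Write $Z^J$ for $Z$ with the innovations at times in $J$ replaced by independent copies. Revealing those innovations one at a time, Burkholder's inequality gives

$$
\|Z-Z^J\|_{L_q}^2\lesssim q\sum_{u\in J}\|Z-Z^{\{u\}}\|_{L_q}^2.\tag{S5}
$$

With Young's inequality, this yields $\|\sum_tc_tX_{t,i}\|_{L_{2q}}\lesssim\sqrt q\,\|c\|_2\sum_h\vartheta_{2q,i}(h)$.

Let $Q_{ii'}$ be the contribution of the entry $w=W_{ii'}$. Put $d=\vartheta_{2q,i}+\vartheta_{2q,i'}$, with $d(h)=0$ for $h<0$. Replace $\epsilon_u$ in one factor at a time, and apply Cauchy–Schwarz, the preceding linear bound and Parseval's identity:

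$$
\|Q_{ii'}-Q_{ii'}^{\{u\}}\|_{L_q}\lesssim\frac{q^{1/2+\alpha}}m\Big(\int|w|^2\Big)^{1/2}\sum_{m<t\le3m}d(t-u).
$$

By (S5),

$$
\|Q_{ii'}-Q_{ii'}^{[j]}\|_{L_q}\lesssim q^{1+\alpha}m^{-1/2}\Big(\int|w|^2\Big)^{1/2}\sum_{h\in\Lambda_j}d(h).
$$

Take the $L_q$ norm over $W$ using Minkowski's inequality. Summing over $j$ and then over entries proves (a).

Suppose Assumption 2 holds. Stack the observations as $\mathbf X$ and write $Q=\mathbf X^\top\mathbf W\mathbf X$, where $\|\mathbf W\|_2^2\lesssim m^{-1}\int\|W\|_2^2$. The linear map from block $1-j$ to $\mathbf X$ has operator norm at most $d_j=\sum_{h\in\Lambda_j}\|A_h\|_{\rm op}$. Hence $Q-Q^{[j]}$ is a centered quadratic form in independent variables, with coefficient matrix of Frobenius norm $O(d_j\|\mathbf W\|_2)$. Hanson–Wright and Minkowski's inequality prove (a).

(b) The proofs of (a) and (S1) apply to two processes driven by the same innovations. The resulting bounds on the standard deviation and the cross-spectrum are proportional to the product of their summed dependence measures, or summed coefficient norms. These sums are bounded for $X$ and $\check X$.

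For $X-\check X$, the sum is $O(\tau(u))$ under Assumption 2. Under Assumption 1 it is at most

$$
2\sum_h\min\{\vartheta_{4,i}(h),C\tau(u)\}\lesssim\min_k\{k\tau(u)+\tau(k)\}\to0.
$$

Replacing one factor at a time proves (b). ∎

**Lemma S2.** Let $\|v\|,\|\theta\|\lesssim1$, and let $Z$ be $\langle v,\hat H_1\theta\rangle$ or $\langle v,\hat g_1\rangle$. Then

$$
\mathcal N_q(Z)\lesssim q^{2+4\alpha}\sqrt{B/m}.
$$

The average of $Z_k$ over $n$ consecutive blocks is within $C\delta$ of $\mathbb EZ$ with probability at least $1-(pT)^{-6}$.

*Proof.* By (4), each weight $\phi$ has $\int\phi^2\lesssim B$. Lemma S1(a) therefore handles $\hat g_1$.

Apply the same lemma with $W$ equal to a rank-one matrix times a Dirichlet kernel, whose squared integral is $O(m)$. Together with (S1), this gives

$$
\|y^H\hat F_{l,1}(\xi)z\|_{L_q}\lesssim q^{1+2\alpha}\|y\|\|z\|.
$$

Now $\int\phi\operatorname{tr}(V^H\hat F_{1,1}D\hat F_{2,1})$ equals $Q(W)$ for the first series, with $W=\phi D\hat F_{2,1}V^H$. Applying the last display to the rows of $D$ and $V$ gives $[W]_q\lesssim q^{1+2\alpha}\sqrt B\|D\|\|V\|$. Lemma S1(a) controls replacements in the first series, and those in the second are symmetric. This proves the bound on $\mathcal N_q$.

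Rosenthal's inequality for the $Z_k^\circ$, together with (S4), bounds the $L_q$ norm of the centered average by

$$
C\sqrt{\frac B{mn}}\Big\{\sqrt q+q^{\kappa}n^{1/q-1/2}+q^\kappa\tau(m)\Big\}.
$$

Take $q=6L$ and apply Markov's inequality. ∎

## B A lower bound on the variance

Write $\hat H_k^\circ=\mathbb E[\hat H_k\mid\eta_k]$ and $\hat g_k^\circ=\mathbb E[\hat g_k\mid\eta_k]$.

**Lemma S3.** Suppose $\|v\|,\|\Delta^*\|\le M_1$ and $\|Hv-\mathbf e_0\|_\infty\le1/8$. If $B^{-1}$ and $\|\theta-(\Delta^*,0,\ldots,0)\|$ are below a small constant, then

$$
\operatorname{Var}\langle v,\hat H_1^\circ\theta-\hat g_1^\circ\rangle\gtrsim B/m.
$$

*Proof.* All $o(\cdot)$ terms below are uniform as $B\to\infty$.

*Step 1: reduction to a quadratic form.* By Lemma S2 and (S4), it suffices to treat $Z=\langle v,\hat H_1\theta-\hat g_1\rangle$ with $\theta=(\Delta^*,0,\ldots,0)$. We have $\operatorname{Var}Z\ge\operatorname{Var}\mathbb E[Z\mid X_{1,\cdot}]$. Up to an additive constant, this conditional mean is $\operatorname{Re}Q(K\{I+\Delta^*F_2^m(\xi)\}P_v^H)$.

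By (4), (S2) and Lemma S1(a), replacing the argument by

$$
W=K\{I+\Delta^*F_2(\omega)\}P_v^H
$$

changes the standard deviation by $o(\sqrt{B/m})$. Define

$$
S(\xi)=\tfrac14\big\{W(\xi)+W(\xi)^H+W(-\xi)^\top+\overline{W(-\xi)}\big\}.
$$

For every Hermitian-valued $G$ with $G(-\xi)=\overline{G(\xi)}$, we have $\operatorname{Re}\int\operatorname{tr}(WG)=\int\operatorname{tr}(SG)$. In particular, $\operatorname{Re}Q(W)=Q(S)$.

The coefficients of $S$ are real and satisfy $S_{-h}=S_h^\top$ and $\|S_h\|\lesssim1$. Its degree is $O(B)$ and less than $m$. Also $[S]_2^2+\int\|S\|^2\lesssim B$.

*Step 2: the variance of $Q(S)$.* Consider the $u$-dependent process $\check X$ of Lemma S1(b). Expand $m^2\operatorname{Var}\check Q(S)$ into two equal pairings and a fourth-cumulant term. Each pairing is a sum of the terms

$$
\operatorname{tr}\{S_{h_1}\check\Gamma(k_1)S_{h_2}\check\Gamma(k_2)\},\qquad h_1+h_2=k_1+k_2.
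$$

There are $O(Bu^2)$ nonzero terms. Each is bounded by (2) and occurs $m-O(u)$ times. Their sum without multiplicity is $2\pi\int\operatorname{tr}(S\check FS\check F)$.

A cumulant vanishes unless its four times lie within $3u$ of each other, leaving $O(mu^3)$ quadruples. Each contributes $O(1)$. Indeed, it is a covariance of two forms $\check X_{t'}^\top S_h\check X_t$, minus two bounded traces. These forms have bounded variance, by the triangle inequality under Assumption 1 and by Hanson–Wright under Assumption 2.

Using Lemma S1(b) and $B\le m$, we conclude that

$$
m\operatorname{Var}Q(S)=4\pi\int\operatorname{tr}(SF_1SF_1)+O(\varepsilon_uB+u^3).
$$

With $u=\lceil B^{1/4}\rceil$, the error is $o(B)$.

*Step 3: the integral is at least $cB$.* Let $\mathbf E'=\mathbf E+\mathbf E^H$ and $J=\{\xi:|\xi-\omega|\le A/B\}$ for a constant $A$. Define $G=\mathbf E'$ on $J$, $G=\overline{\mathbf E'}$ on $-J$, and $G=0$ elsewhere, modulo $2\pi$. If $\omega\in\{0,\pi\}$, the definitions agree because $\mathbf E'$ is real. Otherwise the two sets are disjoint for large $B$.

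Use (S2) on $J$ and (4) outside $J$. Since $F_1(I+\Delta^*F_2)=F_2$ at $\omega$,

$$
\int\operatorname{tr}(SF_1GF_1)=\operatorname{Re}\int\operatorname{tr}(WF_1GF_1)=\langle(H^\dagger v)_0,\mathbf E'\rangle+O(A^{-1})+o(1).
$$

We have $\langle\mathbf E,\mathbf E'\rangle\ge1$ and $\|\mathbf E'\|_1\le2$. By (S3) and the hypothesis on $v$, the inner product on the right is at least $3/4-o(1)$. For $A$ and then $B$ large, the integral is therefore at least $1/2$. Cauchy–Schwarz gives

$$
\frac14\le\int\operatorname{tr}(SF_1SF_1)\int\operatorname{tr}(GF_1GF_1)\lesssim\frac AB\int\operatorname{tr}(SF_1SF_1).\qquad∎
$$

## C Proof of Lemma 2

In (a) we may assume that $\mathcal R$ is below a small constant. Since $\sqrt N\delta\ge1$, this gives $s\bar\mu\le\mathcal R$ and $b\le\delta\le\bar\mu$. Thus $s\bar\mu$ is small in both parts.

**1. Initial estimators.** Apply Lemma S2 to real and imaginary parts and take a union bound. With probability at least $1-C/T$, all entries of

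$$
\hat H-H,\qquad(\hat H-H)\theta^*-(\hat g-g),\qquad(\hat H-H)v^*
$$

have modulus at most $C_0\delta$. Call this event $\mathcal E$. It is determined by $(\eta_k)_{k\le n}$.

On $\mathcal E$, both $\theta^*$ and $v^*$ are feasible. Put $d=\hat\theta-\theta^*$. Minimality gives $\|d\|_1\le2\sqrt{(r+1)s}\,\|d\|_2$, and feasibility gives $\|\hat Hd\|_\infty\le2\lambda_1$. By condition 3,

$$
\nu_1\|d\|_2^2\le2\lambda_1\|d\|_1+Cs\bar\mu\|d\|_2^2.
$$

Absorbing the last term, and using minimality and feasibility of $\hat v$, we get

$$
\|d\|_1\lesssim s(b+\delta),\qquad\|\hat v\|_1\le R,\qquad\|H\hat v-\mathbf e_0\|_\infty\lesssim\bar\mu.\tag{S6}
$$

**2. Passing to independent blocks.** Consider the arrays $\hat H_k-\hat H_k^\circ$ and $(\hat H_k-\hat H_k^\circ)\theta^*-(\hat g_k-\hat g_k^\circ)$ for $k>n$. Apply (S4) and Lemma S2 with $q=6L$. With probability at least $1-C/T$, all their entries, and all entries of $n^{-1/2}$ times their sums, are bounded by

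$$
CL^\kappa\tau(m)\sqrt{B/m}.\tag{S7}
$$

**3. Proof of (a).** Here $\|d\|_1\lesssim\mathcal R$ on $\mathcal E$. Define $Y_k^\circ$ like $Y_k$, using $\hat H_k^\circ,\hat g_k^\circ$. Given $(\eta_k)_{k\le n}$, the variables $Y_k^\circ$, $k>n$, are i.i.d. Their mean is $\Delta_0^*+b'$, where on $\mathcal E$

$$
b'=-\langle\hat v,H\theta^*-g\rangle-\langle H\hat v-\mathbf e_0,d\rangle,\qquad|b'|\lesssim b+s\bar\mu\delta.
$$

By Lemmas S2 and S3, their variance is $\sigma^2\asymp B/m$ and their fourth central moment is $O(\sigma^4)$.

Let $\hat\sigma_\circ$ and $\hat\sigma$ be the empirical standard deviations of the $Y_k^\circ$ and the $Y_k$, with divisor $n$. Bentkus and Götze (1996) show that Student's statistic for $n$ i.i.d. centered variables $Z_k$ is within $C\,\mathbb E|Z_1|^3/\{(\mathbb EZ_1^2)^{3/2}\sqrt n\}$ of $\Phi$ in Kolmogorov distance. Conditionally on the first $n$ blocks and their past, it follows that on $\mathcal E$

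$$
U=\sqrt n\,(\bar Y^\circ-\Delta_0^*-b')/\hat\sigma_\circ
$$

is within $Cn^{-1/2}$ of $\Phi$. Chebyshev's inequality gives $\sigma/2\le\hat\sigma_\circ\le2\sigma$ with conditional probability at least $1-C/n$. By (S6) and (S7),

$$
\sqrt n\,|\tilde\Delta_0-\bar Y^\circ|+|\hat\sigma-\hat\sigma_\circ|\lesssim RL^\kappa\tau(m)\,\sigma.
$$

Outside an event of probability $O(1/n)$, we therefore have $\widehat{\rm se}=\hat\sigma/\sqrt n\asymp N^{-1/2}$ and

$$
\frac{\tilde\Delta_0-\Delta_0^*}{\widehat{\rm se}}=\frac{U+V}{1+W},\qquad|V|+|W|\lesssim\mathcal R.
$$

If $|V|\le a_1$ and $|W|\le a_2\le1/2$ outside an event of probability $a_3$, this transformation increases the distance to $\Phi$ by at most $a_1+2a_2+a_3$ (Barber and Kolar, 2018, Lemma D.3). This proves (a).

**4. Proof of (b).** Let $\hat H',\hat g'$ be the averages over $k>n$. Then

$$
\tilde\Delta_0-\Delta_0^*=-\langle\hat v,\hat H'\theta^*-\hat g'\rangle-\langle\hat H'\hat v-\mathbf e_0,d\rangle.
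$$

With probability at least $1-C/T$, the entries of $\hat H'-H$ are $O(\delta)$. By (S6), the second term is then $O(s\bar\mu(b+\delta))=O(b+s\bar\mu\delta)$.

In the first term, passing to independent blocks costs $O(RL^\kappa\tau(m)N^{-1/2})$ by (S7). The resulting average has conditional mean $O(b)$ and conditional variance $O(1/N)$. Chebyshev's inequality completes the proof. ∎

## D Proof of Theorem 1

We verify the conditions of Lemma 2. The values of $b$ and $\mu$ below determine $\lambda_1$ and $\lambda_2$, and $M_1$ is a sufficiently large constant.

**Part (a).** For a product of an entry of $F_1$ and an entry of $F_2$, the Fourier coefficients beyond lag $B$ have absolute sum $O(\rho^{B/2})=O(1/T)$. The flat-top kernel reproduces all lags up to $B$ and has multipliers in $[0,1]$. With Lemma 1, all entries of $H-H^\dagger$ and of $g-\{F_2(\omega)-F_1(\omega)\}$ are therefore $O(1/T)$.

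Take $\theta^*=\Delta^*$ and $v^*=F_1(\omega)^{-1}\mathbf EF_2(\omega)^{-1}$. By (3), the conditions hold with $b=\mu=C/T$ and $R=C$. Since $m\lesssim L$, $L^{6+8\alpha}\le T$ and $\tau(m)\le T^{-8}$, we have $\delta\asymp\sqrt{L/N}$. Hence $\mathcal R\lesssim sL/\sqrt N$.

**Condition 1 in parts (b) and (c).** On $[-\pi,\pi]$, each $x^a$ with $a\le r$ equals a polynomial of degree at most $r$ in $\sin x$, up to $O(|x|^{r+1})$. Assumption 3 thus provides matrices $D_a'$ of bounded norm on the same support, with $D_0'=\Delta^*$ and

$$
\Big\|\Delta(\xi)-\sum_aD_a'\sin^ax\Big\|\lesssim|x|^\beta.
$$

Put $\theta_a^*=B^{-a}D_a'$. By (3),

$$
(H^\infty\theta^*-g^\infty)_a=\int K\psi_aF_1(P_{\theta^*}-\Delta)F_2.
$$

Since $\int|K\psi_a||x|^\beta\lesssim B^{-\beta}$, (2) and Lemma 1 give condition 1 with $b=C(B^{-\beta}+m^{-2\gamma})$. We may assume that $B$ exceeds any fixed constant, since otherwise both claimed bounds are trivial.

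**Part (b).** Take $v_a^*=(\Psi^{-1})_{a0}F_1(\omega)^{-1}\mathbf EF_2(\omega)^{-1}$, so that $H^\dagger v^*=\mathbf e_0$. By (S3), conditions 2 and 3 hold with $R=C$ and $\mu=CB^{-\gamma}$. Substitute $\delta\lesssim L^\kappa N^{-1/2}$ into $\mathcal R$ and use $m\ge B$.

**Part (c).** Now $\|\cdot\|=\|\cdot\|_2$, so (S3) gives $H\succeq\nu_1I$ for a constant $\nu_1\in(0,1]$. This implies condition 3. Put $\mu=L^3N^{-1/4}$, which we may assume is at most one. Let $v^*$ minimize

$$
\tfrac12\langle v,Hv\rangle-\langle\mathbf e_0,v\rangle+\mu\|v\|_1.
$$

The optimality conditions give $\|Hv^*-\mathbf e_0\|_\infty\le\mu$ and

$$
\langle v^*,Hv^*\rangle+\mu\|v^*\|_1=\langle\mathbf e_0,v^*\rangle\le\|v^*\|_2.
$$

Hence $\|v^*\|_2\le1/\nu_1$, and condition 2 holds with $R=1/(\nu_1\mu)$. As $\kappa=3$,

$$
\bar\mu\lesssim L^3N^{-1/4},\qquad RL^3\tau(m)\lesssim N^{1/4}m^{-\gamma},\qquad\sqrt N\,s\bar\mu\delta\lesssim sL^6N^{-1/4}.\tag{S8}
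$$

The remaining term $\sqrt N\,m^{-2\gamma}$ is the square of $N^{1/4}m^{-\gamma}$, so it can be absorbed whenever the bound is nontrivial. ∎

## E Proof of Theorem 2

**1. Upper bound.** Use the tuning of Theorem 1(c). Here $N^{1/4}\asymp T^{\beta/(4\beta+2)}$, so (5) and (S8) make $s\bar\mu$ small. Lemma 2(b) bounds the error by

$$
C\big(tN^{-1/2}+N^{-1/4}T^{-\gamma}+B^{-\beta}+T^{-2\gamma}\big).
$$

Since $2N^{-1/4}T^{-\gamma}\le N^{-1/2}+T^{-2\gamma}$, this is $O(t\,\mathfrak r_T)$.

For each lower rate $\mathfrak r$, we exhibit two members of the class whose targets differ by $c\mathfrak r$ and whose data laws are within $1/4$ in total variation. Any estimator then errs by half the separation with probability at least $3/8$ under one of them. Any interval with coverage $0.9$ contains both targets with probability at least $0.55$.

**2. A perturbation at short lags.** Fix an integer $\ell\ge1$ and a small constant $c_1$. There are real $a_0,\ldots,a_{2\ell-1}$ such that $A(\xi)=\sum_ha_he^{-\imath h\xi}$ satisfies

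$$
A(\omega)=c_1\bar\zeta\sqrt{\ell/T},\qquad|a_h|\le Cc_1(\ell T)^{-1/2}.
$$

For $\omega\in(0,\pi)$, write $A(\omega)/\ell$ in each of the $\ell$ real bases $\{e^{-2k\imath\omega},e^{-(2k+1)\imath\omega}\}$ of $\mathbb C$. For $\omega\in\{0,\pi\}$, take $a_h$ proportional to $e^{\imath h\omega}$.

Start from standard Gaussian white noise and add $\sum_ha_h\epsilon_{t-h,i_0}$ to coordinate $j_0$. The inverse spectral density changes by

$$
2\pi\big(|A|^2e_{i_0}e_{i_0}^\top-\bar Ae_{i_0}e_{j_0}^\top-Ae_{j_0}e_{i_0}^\top\big).\tag{S9}
$$

Its inner product with $\mathbf E$ at $\omega$ is $-2\pi c_1\sqrt{\ell/T}$. Even if the whole path of coordinate $i_0$ is revealed, the Kullback–Leibler divergence from white noise is $\frac T2\sum a_h^2\le Cc_1^2$. Pinsker's inequality gives the required total variation bound, whether one or both series are perturbed.

If $\sqrt{\ell/T}\lesssim\tau(2\ell)$, the dependence, eigenvalue and column conditions hold. We make three choices.

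- Take $\ell=\lceil T^{1/(2\beta+1)}\rceil$ and perturb the first series. This is allowed because $\gamma\le\beta$. The $k$th derivative of (S9) is $O(\ell^{k-\beta})$, so its Taylor coefficients up to order $r$ are bounded. The remainder is at most $C\ell^{-\beta}\min\{|\ell x|^r,|\ell x|^{r+1}\}\le C|x|^\beta$. Assumption 3 holds, giving the lower rate $T^{-\beta/(2\beta+1)}$.
- Take $\ell=\lceil T^{1/(2\gamma+1)}\rceil$ and perturb both series. Then $\Delta\equiv0$, and (b) follows.
- Take $\ell=\lfloor\log T/\{8\log(1/\rho)\}\rfloor$ and perturb the first series. This proves (c).

**3. A perturbation at unobserved lags.** Put $\sigma_1^2=2$ and $\sigma_2^2=1$. For $a\in\{0,T^{-\gamma}\}$, define $\varrho_l\in[0,a]$ by $2\varrho_l/(1-\varrho_l^2)=\sigma_l^2a$. Consider the stationary Gaussian autoregressions

$$
Z_{l,t}=\varrho_lZ_{l,t-2T}+\sigma_l\sqrt{1-\varrho_l^2}\;\epsilon_{l,t}.
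$$

Their inverse spectral densities are $2\pi\{(\sigma_l^{-4}+a^2)^{1/2}-a\cos(2T\xi)\}$. The difference is the constant

$$
D(a)=2\pi\big\{(1/4+a^2)^{1/2}-(1+a^2)^{1/2}\big\}=D(0)+\pi a^2+O(a^4).
$$

Let coordinates $i_0,j_0$ of series $l$ be $(Z_{l,t}\pm Z_{l,t}')/\sqrt2$. Here $Z_l'$ and all other coordinates are independent standard Gaussian white noises. If $\zeta=\imath$, delay coordinate $j_0$ by one step in both series.

Then $\Delta(\cdot)$ is a trigonometric polynomial of degree at most one with four nonzero entries, so Assumption 3 holds. The target is $D(a)/2$ if $\zeta=1$ and $D(a)\sin(\omega)/2$ if $\zeta=\imath$. The spectra are bounded below. For $k\ge1$, the moving-average coefficient of $Z_l$ at lag $2Tk$ is at most $\sqrt2\,T^{-\gamma k}$. The sum from that lag onward is $O(T^{-\gamma k})=O((Tk)^{-\gamma})$, so Assumption 2 holds.

Any $T+1$ consecutive values of $Z_l$ are i.i.d. $\mathcal N(0,\sigma_l^2)$, whichever value $a$ takes. The two models thus give identical laws for the data, while their targets differ by at least $cT^{-2\gamma}$. Together with Step 2, this proves the lower bound in (a). ∎
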